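# One Perturbation of the Last Layer Bounds the Step Size in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nar and Sastry (2018) bounded the step size with which randomly initialized gradient descent can converge to a given solution of a deep linear network. We give a short, self-contained proof of their theorem. Stretch the last layer along a singular vector of the learned matrix: one linearized gradient step lengthens this perturbation exactly when the bound fails. Two elementary lemmas then show that such points are almost never limits of the algorithm. The proof needs no error dynamics, no formula for the full Hessian and no invariant manifold theorem. It covers all depths, widths and step sizes, and all limits, including those that do not fit the target exactly.

## 1 Introduction

Consider a linear network with weights $W=(W_1,\dots,W_L)$, $W_j\in\mathbb R^{n_j\times n_{j-1}}$, fitted to a matrix $R$ on whitened inputs. Gradient descent with step size $\delta>0$ is the dynamical system $W[k+1]=G(W[k])$, where

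$$G(W)=W-\delta\nabla\ell(W),\qquad \ell(W)=\tfrac12\|W_L\cdots W_1-R\|_F^2. \tag{1}$$

Write $E=W_L\cdots W_1-R$ for the residual. Put $U_j=W_L\cdots W_{j+1}$ and $V_j=W_{j-1}\cdots W_1$, with empty products equal to $I$. The gradient with respect to $W_j$ is

$$\nabla_j\ell=U_j^\top E\,V_j^\top. \tag{2}$$

The main theorem of (Nar & Sastry, 2018) bounds $\delta$ in terms of the gains of the layers at the limit of this system. The original argument detects instability from the top eigenvalue of the Gauss–Newton operator

$$\Gamma(Z)=\sum\nolimits_j U_jU_j^\top Z\,V_j^\top V_j,$$

and then takes instability to exclude convergence. Two examples, which the proof does not use, show that both steps need care.

**Example 1. The residual changes the linearization:** Let $L=4$ and

$$R=\begin{pmatrix}1&0\\0&1/2\end{pmatrix},\qquad W_4=W_1^\top=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad W_3=W_2^\top=\begin{pmatrix}1\\0\end{pmatrix}.$$

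The middle width is one, so this is a global optimum with $E\ne0$. Nearby products are determined by their entries $1+m,\alpha,\beta$ in positions $(1,1),(2,1),(1,2)$. To second order their cost is $\frac18+\frac12(m^2+\alpha^2+\beta^2-\alpha\beta)$. On these three entries, $\Gamma$ acts by

$$(m,\alpha,\beta)\mapsto(6m+\alpha+\beta,\ m+2\alpha,\ m+2\beta),$$

with top eigenvalue $4+\sqrt6>6.4$. The nonzero eigenvalues of $\nabla^2\ell$ are those of this matrix times the matrix of the form $m^2+\alpha^2+\beta^2-\alpha\beta$. They are $3$ and $(7\pm\sqrt{29})/2$, all in $(0,6.2)$. So for $2/\delta=6.25$ the operator $\Gamma$ predicts an expanding direction, and the Jacobian of $G$ has none.

**Example 2. An unstable minimum can attract an open set:** Let $\chi\ge0$ be smooth, equal to $1$ near the origin and zero outside $[-1,1]$. Let $f'(x)=x+2x\chi(x)$. Gradient descent on $f$ with unit step is the map $x\mapsto-2x\chi(x)$. The minimum at the origin is unstable, yet every $x$ with $|x|\ge1$ reaches it in one step.

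A complete proof therefore has to

1. find an expanding direction for the true linearization, residual included, and
2. show that $G$ cannot collapse a set of positive measure onto a null set.

### 1.1 Our contributions

We prove the theorem in three short steps.

1. We obtain the bound from a single Hessian–vector product. The perturbation is chosen so that the residual drops out, and the result is an identity (Lemma 1).
2. We show that the orbits trapped near an expanding equilibrium start in a null set, because that set meets each line of a fixed direction at most once (Lemma 2).
3. We rule out the behavior of Example 2, for every step size, by multiplying the layers by roots of unity (Lemma 3).

### 1.2 Related work

The theorem and its corollaries are due to (Nar & Sastry, 2018). For minima with $E=0$, the Hessian was written with Kronecker products in (Mulayoff & Michaeli, 2020), where the weight-independent step size bound was recovered from it. Its top eigenvalue at such minima was determined in (Kamber & Parhi, 2025). For networks with one output, lower bounds were obtained in (Marion & Chizat, 2024) by following the gradient along a chosen perturbation, as we also do. The orthogonality between the residual and the learned matrix at a critical point goes back to (Baldi & Hornik, 1989).

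The usual passage from instability to almost sure avoidance combines the center-stable manifold theorem (Lee et al., 2016) with a countable cover (Panageas & Piliouras, 2016). We reuse the cover. This method was applied to sharp minima in (Ahn et al., 2022), assuming that $1/\delta$ is not a Hessian eigenvalue there and that preimages of null sets are null. The latter property was derived for linear networks in (Crăciun & Ghoshdastidar, 2024), following a study of the manifold of minima and of the Hessian spectrum along it. Its reduction to the Jacobian determinant is classical (Ponomarev, 1987). The effect of real layer rescalings on the Hessian was used in (Dinh et al., 2017).

The closest work is (Fang et al., 2026, Theorems 1 and 2), which allows a general input covariance. For global minima of networks whose widths are at least $\operatorname{rank}R$, it tests the Hessian with rank-one matrices, verifies the preimage assumption, and removes the eigenvalue assumption by a cone argument. Our Lemma 2 is also a cone argument, and we claim no new principle for it. Its indefinite quadratic form is that of the instability theorems of Lyapunov and Chetaev (Khalil, 2002), applied to pairs of orbits in the manner of (Lewowicz, 1980).

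The **main differences** from these proofs are the following. For (Fang et al., 2026), the comparison rests on the account of the proof in its main text.

1. The earlier bounds on the curvature use $\Gamma$ or the condition $E=0$, and Example 1 shows that $\Gamma$ can mislead when $E\neq0$. Our one calculation treats exact fits, narrow networks and saddle points together.
2. We invoke no stability theorem and construct no invariant manifold. The tools are the inverse function theorem, Fubini's theorem, and the fact that a nonzero polynomial vanishes only on a null set.
3. The preimage property follows from one substitution. All we need to know about the minima is that one exists.

## 2 The last layer reveals the upper bound on the step size

By *random initialization* we mean that $W[0]$ has a density, and *null* refers to Lebesgue measure. The parameter space carries the Frobenius inner product, summed over the layers. The largest singular value of a matrix is denoted by $\rho(\cdot)$.

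**Theorem 1** (Nar & Sastry, 2018). *Let $R\in\mathbb R^{n_L\times n_0}$ be nonzero, and let $x_1,\dots,x_N\in\mathbb R^{n_0}$ satisfy $\frac1N\sum_i x_ix_i^\top=I$. Run gradient descent with step size $\delta>0$ on*

$$\frac1{2N}\sum\nolimits_{i=1}^N\|Rx_i-W_L\cdots W_1x_i\|_2^2 .$$

*The following holds for all initializations outside a null set. Suppose that the iterates converge to $\hat W$. Let $u,v$ be any pair of unit left and right singular vectors of $\hat R=\hat W_L\cdots\hat W_1$ for the singular value $\sigma=\rho(\hat R)$, and put*

$$p_j=\|\hat W_j\cdots\hat W_1v\|,\qquad q_j=\|u^\top\hat W_L\cdots\hat W_j\|,\qquad p_0=q_{L+1}=1 .$$

*Then*

$$S:=\sum\nolimits_{j=1}^L p_{j-1}^2\,q_{j+1}^2\ \le\ \frac2\delta . \tag{3}$$

The reason is the following identity. Let $H=\nabla^2\ell(\hat W)$, suppose that $\sigma>0$, and perturb the weights in the direction $X=(0,\dots,0,uu^\top\hat W_L)$. Then

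$$\|(I-\delta H)X\|^2=\|X\|^2+\delta\sigma^2(\delta S-2). \tag{4}$$

Thus the linearized step lengthens $X$ if and only if (3) fails. The full proof is in the Appendix.

**Remark 1.** One null set serves for all limits simultaneously, although the equilibria need not be isolated. It cannot be dropped, since the algorithm may be started at an equilibrium that violates (3).

**Remark 2.** The proof also gives the stability form of the theorem. An equilibrium that violates (3) is the center of a ball that almost every orbit starting in it leaves. It is therefore unstable in the sense of Lyapunov.

Both corollaries of (Nar & Sastry, 2018) are contained in the next statement.

**Corollary 1.** *Let $L\ge2$. With probability one, if randomly initialized gradient descent converges, then*

$$\delta L\,\rho(\hat R)^{2(L-1)/L}\le2 .$$

*If the limit is a global optimum, the same bound holds with $\rho(R)$ in place of $\rho(\hat R)$.*

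## 3 Discussion

The bound (3) is the exact threshold at which one explicit perturbation grows under a linearized step. To see this we did not need to know whether the equilibrium is a minimum. The growth may come from a Hessian eigenvalue above $2/\delta$ or from a negative one, and either excludes convergence almost surely.

Identity (4) does not use the maximality of $\sigma$. Hence (3) holds for the singular vectors of every positive singular value of $\hat R$. The condition remains only necessary, and it does not assert that the algorithm converges.

# Appendix

## A Proof of Theorem 1 and Corollary 1

Since $\frac1N\sum_i x_ix_i^\top=I$, the cost in Theorem 1 is the function $\ell$ in (1). The Jacobian $G'=I-\delta\nabla^2\ell$ is symmetric, and norms of Jacobians are operator norms. At an equilibrium $\hat W$ we evaluate $E,U_j,V_j$ and $H=\nabla^2\ell$, and we define a direction $g$ in parameter space by

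$$g_j=(U_j^\top u)(V_jv)^\top,\qquad\text{so that}\qquad\|g\|^2=S .$$

**Lemma 1.** *Identity (4) holds at every equilibrium with $\sigma>0$.*

*Proof.* For an $n_L\times n_L$ matrix $M$, let $X_M=(0,\dots,0,M\hat W_L)$. Moving to $\hat W+tX_M$ replaces $E$ by $E+tM\hat R$, and $U_j$ by $(I+tM)U_j$ for $j<L$. Nothing else in (2) changes. Differentiating at $t=0$ gives

$$(HX_M)_j=U_j^\top\big(M\hat R+M^\top E\big)V_j^\top . \tag{5}$$

For $j=L$ the second term does not arise, but it may be included because $EV_L^\top=\nabla_L\ell=0$.

Take $M=uu^\top$, so that $X_M=X$. The vector $u=\hat Rv/\sigma$ lies in the range of $U_1$, and $U_1^\top E=\nabla_1\ell=0$. Hence $u^\top E=0$, and the bracket in (5) equals $\sigma uv^\top$. Therefore

$$HX=\sigma g,\qquad\langle X,g\rangle=u^\top\hat W_LV_Lv=\sigma .$$

Expanding $\|X-\delta\sigma g\|^2$ gives (4). $\square$

**Lemma 2.** *Let $\hat W$ be an equilibrium at which $A=G'(\hat W)$ has norm greater than $1$. There is a closed ball $\mathcal B$ around $\hat W$ such that the set $K$ of points whose entire forward orbit lies in $\mathcal B$ is null.*

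*Proof.* Choose $\mu\in(1,\|A\|^2)$ that is not an eigenvalue of $A^2$. Put $C=A^2-\mu I$ and $Q(z)=\langle z,Cz\rangle$. The matrix $ACA-\mu C=C^2$ is positive definite. Hence, for some $\varepsilon>0$, so is $B^\top CB-\mu C$ whenever $\|B-A\|\le\varepsilon$.

Choose $\mathcal B$ so that $\|G'-A\|\le\varepsilon$ on it. For $x,y\in\mathcal B$ we have $G(x)-G(y)=B(x-y)$, where $B$ is the average of $G'$ over the segment from $y$ to $x$. Thus

$$Q\big(G(x)-G(y)\big)\ge\mu\,Q(x-y).$$

If $x,y\in K$, iterating shows that $\mu^kQ(x-y)$ is bounded above, so $Q(x-y)\le0$. But $Q(z)>0$ for some $z$, because $\mu<\|A\|^2$. So the closed set $K$ meets every line parallel to $z$ at most once, and it is null by Fubini's theorem. $\square$

**Lemma 3.** *If $L\ge2$, the preimage under $G$ of a null set is null.*

*Proof.* We first show that the polynomial $\det G'$ is nonzero. For this we may evaluate it at complex weights, regarding $\ell$ as a polynomial in their entries. Let $T$ be the diagonal map that multiplies $W_1$ by $-e^{i\pi/L}$ and every other layer by $e^{i\pi/L}$. These factors have product $1$, so $\ell(TW)=\ell(W)$. Differentiating twice gives $T\,\nabla^2\ell(TW)\,T=\nabla^2\ell(W)$, and hence

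$$T\,G'(TW)\,T=e^{2\pi i/L}I-\delta\nabla^2\ell(W).$$

Let $W$ be a real minimizer of $\ell$. One exists because the products $W_L\cdots W_1$ form the closed set of matrices of rank at most $\min_jn_j$. The eigenvalues of $\delta\nabla^2\ell(W)$ lie in $[0,\infty)$, and $e^{2\pi i/L}$ does not. So $\det G'(TW)\ne0$.

It follows that the real zero set of $\det G'$ is null. Its complement is covered by countably many open sets on which $G$ has a smooth inverse, and each of these inverses maps null sets to null sets. $\square$

**Proof of Theorem 1.** If $L=1$, then $S=1$ and $W[k]-R=(1-\delta)^k(W[0]-R)$. For $\delta>2$ this converges only when $W[0]=R$.

Let $L\ge2$, and call an equilibrium *expanding* if $\|G'\|>1$ there. The interiors of the balls of Lemma 2 cover the expanding equilibria. Choose a countable subcover, with null sets $K_1,K_2,\dots$. An orbit that converges to an expanding equilibrium eventually stays in one of the chosen balls. It therefore starts in

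$$\bigcup\nolimits_{i\ge1,\ k\ge0}G^{-k}(K_i),$$

which is null by Lemma 3.

For every other initialization, a limit $\hat W$ is an equilibrium by continuity of $G$, and it satisfies $\|I-\delta H\|\le1$. If $\hat R\ne0$, identity (4) gives $\delta S\le2$. The degenerate case $\hat R=0$ is treated in Appendix B. $\blacksquare$

**Proof of Corollary 1.** By the Cauchy–Schwarz inequality, $p_jq_{j+1}\ge u^\top\hat Rv=\sigma$. The inequality of arithmetic and geometric means then gives

$$S\ge L\Big(\prod\nolimits_{j=1}^{L-1}p_jq_{j+1}\Big)^{2/L}\ge L\,\sigma^{2(L-1)/L},$$

and (3) yields the first claim. At a global optimum, $\hat R$ is a best Frobenius approximation of $R$ of rank at most $\min_jn_j\ge1$. Every such approximation is a singular value decomposition of $R$ truncated to its leading terms (Eckart & Young, 1936), so $\sigma=\rho(R)$. $\blacksquare$

## B Proof of Theorem 1 when the product is zero

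This case never occurs at a global optimum, and $u,v$ are now arbitrary unit vectors. We include it so that the theorem covers every limit. We know that $\|I-\delta H\|\le1$, that is, $0\preceq\delta H\preceq2I$.

Since $\hat R=0$, the last block of (5) vanishes, so $\langle X_M,HX_M\rangle=0$. As $H\succeq0$, this forces $HX_M=0$. Thus $U_j^\top M^\top EV_j^\top=0$ for every $M$, so for each $j$ either $U_j=0$ or $EV_j^\top=0$. In both cases $g_jV_jE^\top=0$.

Let $P(t)$ be the product of the layers at $\hat W+tg$, and let $U_j(t)$ be the value of $U_j$ there. Telescoping gives $P(t)=t\sum_jU_j(t)\,g_jV_j$. Hence $P(t)E^\top=0$, and $\ell(\hat W+tg)=\ell(\hat W)+\frac12\|P(t)\|_F^2$. Consequently

$$\frac2\delta\,S\ \ge\ \langle g,Hg\rangle=\|P'(0)\|_F^2\ \ge\ \big(u^\top P'(0)v\big)^2=S^2,$$

which proves (3). $\blacksquare$
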